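# Ranked Greedy Allocation in Freelance Markets: Backlog Cascades and a Sharp Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A freelance platform can allocate work by letting waiting jobs hire greedily, one after another. Chatterjee, Varshney, and Vishwanath proposed such schemes as a way to approach capacity in large markets. We determine how large the market must be when the turns follow an arbitrary fixed ranking of job types. We consider single-category markets with $S$ skills, jobs whose tasks must be allocated together, and independent Poisson-dominated arrivals and availabilities. Tasks and individual offers have size at most one. At a fixed load $\rho<1$, the mean supply per skill that guarantees stability for every such market and every ranking is $(\kappa(\rho)+o(1))S$, where

$$\kappa(\rho)=\frac{-\ln(1-\rho)}{\sum_{1\le n<1/\rho}(1-\sqrt{n\rho})^2}.$$

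Above this threshold there is no backlog in steady state, with high probability. Below it, we construct a balanced Poisson market, with a bounded number of skills per job, whose expected backlog grows linearly in time. When jobs need at most $d\ge2$ skills, the worst-case supply required is bounded for $\rho<1/d$ and linear in $S$ for $1/d<\rho<1$.

## I. Introduction

Jobs posted on freelance platforms often need several skills at once. A software project may be unable to start until it has a programmer, a designer, and a reviewer. Demand and supply both vary from week to week, and customers prefer to choose their own workers. It is therefore important to know how much capacity is lost when a platform gives up central control.

Chatterjee, Varshney, and Vishwanath [1] introduced a queueing model for this question. In their GreedyJob scheme, waiting jobs take turns, and each hires a complete team if it can. They state that the scheme achieves any fixed fraction of capacity below one in large markets with balanced supply. It suffices for them that the supply of each skill grow as some positive power of the number of job types. The turns in [1] are random, but the analysis does not use the order. A sequel [2, Sec. V-A] explicitly allows any contention rule, including a predetermined order.

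Predetermined orders are natural, since a platform may rank job types by price or by customer tier. They also appear harmless in a large market. If work and supply arrived as steady fluids, the types would clear their backlogs one after another at any load below one.

The following example shows what this reasoning misses. Let a type $k$ job need one hour of skill $k$ and a few minutes of skill $k-1$. Suppose type $k$ normally uses three quarters of skill $k$, and that lower indices hire first. If type $k-1$ exhausts its skill for $\ell$ epochs, type $k$ must wait. It then needs all of skill $k$ for $3\ell$ epochs to catch up, which stops type $k+1$. Shortages become exponentially rare as supply grows, but their effect can grow exponentially with the number of skills.

It is known that priorities can waste capacity when jobs need several resources simultaneously. Bonald and Massoulié [3] showed this for bandwidth sharing. Hansen, Reynolds, and Zachary [4] studied the effect under the name *entrainment*, and observed that steady arrivals remove it in their basic example. Gurvich and Van Mieghem [5] studied the loss in collaborative work. For interference graphs, the throughput of maximal scheduling and of fixed priorities is treated in [6], [7]. The growth of bursts from one queue to the next is also a familiar mechanism [8], [9]. To our knowledge, earlier work does not determine how fast supply must grow with the number of resources for the loss to disappear.

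In this paper we find that rate, including its leading constant, in the model of [1]. We first construct unstable markets in which the supply of each skill is proportional to the number of skills. We then prove that no market satisfying our assumptions has a larger constant. The construction shows that the guarantee of [2] fails for predetermined orders. Finally, we find the load at which the linear requirement begins when each job needs at most $d$ skills.

## II. System Model

We use the single-category, non-decomposable system of [1]. There are $S$ skills and $N$ job types. A type $j$ job needs $r_{j,s}$ hours of skill $s$, and needs at least one skill. An agent of type $i$ offers $h_{i,s}$ hours of skill $s$. The unit of time is chosen so that $r_{j,s},h_{i,s}\in[0,1]$.

At epoch $t=1,2,\dots$, there are $A_j(t)$ new jobs of type $j$ and $U_i(t)$ available agents of type $i$. The supply of skill $s$ is $Y_s(t)=\sum_iU_i(t)h_{i,s}$. We write $\lambda_j=\mathbb E A_j(t)$ and $m_s=\mathbb EY_s(t)$.

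**Definition 1.** A random variable $X$ is *Poisson-dominated* if $\mathbb Ee^{\theta X}\le\exp\big((e^\theta-1)\mathbb EX\big)$ for all real $\theta$.

Throughout, the counts $A_j(t)$ and $U_i(t)$ are mutually independent and Poisson-dominated, and their laws do not depend on $t$. These assumptions are part of what we mean by a *system*.

A task may be split among agents, but all tasks of a job must be allocated in the same epoch. Thus allocating $D_j(t)\in\mathbb Z_+$ waiting jobs of each type $j$ is feasible when $\sum_jr_{j,s}D_j(t)\le Y_s(t)$ for every $s$. Unused hours are lost. The backlog evolves as

$$Q_j(t+1)=Q_j(t)+A_j(t)-D_j(t).$$

We write $|Q|=\sum_jQ_j$, and say that type $j$ is *left waiting* at epoch $t$ if $Q_j(t+1)>0$.

**Definition 2.** A system is *stable* under a policy if $\sup_t\mathbb E|Q(t)|<\infty$ from every initial state. The *capacity region* $\mathcal C_\Gamma$ is the closure of the set of rates $\boldsymbol\lambda$ that some policy stabilizes, given the law $\Gamma$ of availability.

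**Definition 3.** The *load* of a system is $\max_s\sum_j\lambda_jr_{j,s}/m_s$. Its *thickness* is $\min_sm_s$.

Load at most $\rho$ means that $\boldsymbol\lambda$ lies in $\rho$ times the outer region of [1]. In particular, $\boldsymbol\lambda\in\rho\,\mathcal C_\Gamma$ implies load at most $\rho$.

A *ranking* is a fixed order of the job types, which we number accordingly. With turns taken in this order, GreedyJob becomes the following scheme.

> **Algorithm 1: Ranked Greedy Allocation.** At epoch $t$, for $j=1,\dots,N$ in turn, set
> $$D_j(t)=\min\left\{Q_j(t)+A_j(t),\ \min_{s:\,r_{j,s}>0}\left\lfloor\frac{Y_s(t)-\sum_{l<j}r_{l,s}D_l(t)}{r_{j,s}}\right\rfloor\right\}.$$

The first $j$ types form a Markov chain that is unaffected by the others. Moreover, if type $j$ is left waiting at epoch $t$, then some skill $s$ that it needs satisfies

$$Y_s(t)-\sum_{l\le j}r_{l,s}D_l(t)<r_{j,s}\le1.\tag{1}$$

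## III. The Thickness Threshold for Ranked Allocation

For $0<\rho<1$, define

$$J(\rho)=\sum_{1\le n<1/\rho}(1-\sqrt{n\rho})^2,\qquad \kappa(\rho)=\frac{-\ln(1-\rho)}{J(\rho)}.$$

The function $\kappa$ is continuous and increases strictly from $0$ to $\infty$.

The formula has the following interpretation. At thickness $B$, a type that has collected $n<1/\rho$ epochs of arrivals exhausts its skill with probability about $\exp(-B(1-\sqrt{n\rho})^2)$. A shortage must be passed on by such accidents until $n\rho$ exceeds one, after which it sustains itself. This has probability about $e^{-BJ(\rho)}$. Each further skill can then prolong the shortage by a factor $1/(1-\rho)$. The two effects balance at $B=\kappa(\rho)S$.

### A. Lower Bound

**Definition 4.** The *cascade system* with parameters $(S,B,\rho_0,K,\delta)$ has $S$ skills, $S$ agent types, and $S$ job types.

- An agent of type $j$ offers one hour of skill $j$, and $U_j(t)$ is Poisson with mean $B$.
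- $A_j(t)$ is Poisson with mean $\rho_0B$.
- Job types are ranked by index. Block $m$ consists of the types $j$ with $(m-1)K<j\le mK$.
- A job of type $j$ in block $m$ needs one hour of skill $j$. It also needs $\delta$ hours of each skill $s\ge1$ with $(m-1)K\le s<j$.

Every skill has the same supply distribution, and every job needs at most $K+1$ skills.

**Theorem 5.** *Let $0<\rho<1$ and $0<x<\kappa(\rho)$. There are $\rho_0$, $K$, and $\delta$, depending only on $\rho$ and $x$, such that the following holds for all large $S$. The cascade system with thickness $B=xS$ has $\boldsymbol\lambda\in\rho\,\mathcal C_\Gamma$. Yet under Algorithm 1, started empty,*

$$\liminf_{t\to\infty}\frac{\mathbb E|Q(t)|}{t}>0.$$

*Proof:* See Appendix A. ∎

### B. A Matching Guarantee

The next result shows that the constant in Theorem 5 is best possible. It places no restriction on the number of job types, the number of skills per job, or the balance of supply.

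**Theorem 6.** *Let $0<\rho<1$ and $x>\kappa(\rho)$. There are $c>0$ and $S_0$, depending only on $\rho$ and $x$, such that the following holds for $S\ge S_0$. Every system with at most $S$ skills, load at most $\rho$, and thickness at least $xS$ is stable under every ranking. In steady state, $|Q|=0$ with probability at least $1-e^{-cS}$.*

*Proof:* See Appendix B. ∎

Let $\rho^*(S,B)$ be the supremum of those $\rho\in[0,1)$ for which every ranking stabilizes every system with at most $S$ skills, load at most $\rho$, and thickness at least $B$.

**Corollary 7.** *If $S\to\infty$ and $B/S\to x\in[0,\infty]$, then $\rho^*(S,B)\to\kappa^{-1}(x)$, where $\kappa^{-1}(0)=0$ and $\kappa^{-1}(\infty)=1$.*

*Proof:* If $\kappa(\rho)<x$, apply Theorem 6 with a ratio strictly between them. If $\kappa(\rho)>x$, apply Theorem 5 in the same way. ∎

Some approximate values are given below.

| Load $\rho$ | 0.25 | 0.5 | 0.75 | 0.9 |
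|---|---|---|---|---|
| $\kappa(\rho)$ | 0.81 | 8.08 | 77.2 | 874 |

Near capacity, $\kappa(1-\alpha)\sim4\alpha^{-2}\ln(1/\alpha)$. At low load, a Riemann sum gives $J(\rho)\sim1/(6\rho)$. Hence $\kappa^{-1}(x)\sim\sqrt{x/6}$ as $x\to0$.

### C. Consequences under Crowd-Scaling

The guarantees in [1], [2] are stated under *crowd-scaling*. The numbers of skills and agent types are $o(N)$, and every $\lambda_j$ tends to infinity. The demand for each skill is at least a positive power of $N$. Task sizes and the number of skills per job do not scale.

**Corollary 8.** *For every $\rho\in(0,1)$, there is a sequence of Poisson systems obeying crowd-scaling, with all $m_s$ equal and $\boldsymbol\lambda\in\rho\,\mathcal C_\Gamma$, each of which is unstable under some ranking.*

*Proof:* In Theorem 5, split each job type into $\lceil\sqrt S\rceil$ consecutively ranked copies, with independent Poisson arrivals of equal rates. The total backlog is unchanged. Now $N=\Theta(S^{3/2})$ and $\lambda_j=\Theta(N^{1/3})$. The numbers of skills and agent types, and the demand for each skill, are $\Theta(N^{2/3})$. ∎

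For single-step jobs, the Prioritized Greedy scheme of [2] with a predetermined order of types is Algorithm 1. Thus [2, Thm. 4] fails for that contention rule, at every positive fraction of capacity.

Corollary 8 does not contradict the GreedyJob theorem of [1], which is stated for random turns. It does show that a proof of that theorem must use the contention rule. The argument in [1] takes the backlog of each skill to be drained at rate at least $\min_sY_s(t)-\max_{j,s}r_{j,s}$. In a cascade, a skill can stay idle while all the jobs that need it are stopped by another skill.

## IV. Jobs with Few Skills

The block length in Theorem 5 is independent of $S$, but it may be large. We now fix the number of skills per job. The linear requirement persists even with two skills per job, provided the load exceeds one half.

**Theorem 9.** *Let $d\ge2$ and $1/d<\rho<1$. There is $c>0$ such that, for all large $S$, some system with $S$ skills has the following properties. Each job needs at most $d$ skills, all $m_s$ are equal and at least $cS$, and $\boldsymbol\lambda\in\rho\,\mathcal C_\Gamma$. Under some ranking, started empty, $\liminf_t\mathbb E|Q(t)|/t>0$.*

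*Proof:* See Appendix C. ∎

In this example all supplies are deterministic, and so are the arrivals of every type but one. The value $1/d$ cannot be lowered. This follows from the usual charging argument for maximal schedules [6], [7], adapted to random supply.

**Proposition 10.** *Suppose each job needs at most $d$ skills, the load is at most $\rho$, and the thickness is at least $B$. If $d\rho<1-1/B-\sqrt{d/B}$, then the system is stable under every ranking.*

*Proof:* See Appendix D. ∎

Together with Theorem 6, these results show that for fixed $d\ge2$ the worst-case thickness required is $O(1)$ when $\rho<1/d$, and $\Theta(S)$ when $1/d<\rho<1$.

## V. Conclusion

We have determined the thickness at which an arbitrary fixed ranking becomes safe in a single-category freelance market with independent Poisson-dominated inputs. It is $(\kappa(\rho)+o(1))S$. A guarantee close to capacity for all such markets and rankings therefore requires the supply of each skill to be much larger than the number of skills.

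These are worst-case, long-run results. The events that start a cascade are exponentially rare, and our lower bounds on the growth rate are exponentially small in $S$. We have not determined the leading constant for fixed $d$, or the thickness needed when the platform chooses its ranking optimally.

## Appendix

Auxiliary notation is local to each subsection.

### A. Proof of Theorem 5

We first show, on every sample path, that each block amplifies shortages up to a controlled error. We use this once to show that the earlier blocks are often backlogged, and once more to show that the last blocks cannot keep up.

#### 1) Parameters

By continuity, choose $\rho_0<\rho$ with $1/\rho_0\notin\mathbb Z$ and $xJ(\rho_0)<-\ln(1-\rho_0)$. Put $T=\lfloor1/\rho_0\rfloor$. Choose $\epsilon>0$ so small that, with $g=(\rho_0-\epsilon)/(1-\rho_0+2\epsilon)$,

$$\rho_0+2\epsilon<1,\qquad (T+1)(\rho_0-\epsilon)>1+\epsilon,\qquad xJ(\rho_0)<\ln(1+g).\tag{2}$$

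Call an epoch *typical* if every $A_j$ and $U_j$ is within $\epsilon B$ of its mean. Give a typical epoch weight $0$, and any other epoch weight $1+\max_jU_j/B$. Let $\nu(t)$ be the total weight of epochs $1,\dots,t$, and let $\eta$ be the mean weight of one epoch. The Chernoff bound and the Cauchy–Schwarz inequality give $\eta\le e^{-c_0S}$ for large $S$. Here $c_0>0$ depends only on $\rho_0$, $\epsilon$, and $x$.

Let $C\ge1$ be the constant of Lemma 11 below, which depends only on $\rho_0$ and $\epsilon$. Put $G=g(1+g)^{K-1}$. By (2), we can choose $K$ so large that

$$G\ge24,\qquad \ln(G/4)>KxJ(\rho_0),\qquad c_0K>\ln6,\qquad K>1200C^2T.\tag{3}$$

Then choose $\delta>0$ with

$$\rho_0+2\epsilon+2K\delta\le1,\qquad \rho_0(1+K\delta)<\rho.\tag{4}$$

There are $M=\lfloor S/K\rfloor$ complete blocks. By (3),

$$M6^M\eta\to0\quad\text{as }S\to\infty.\tag{5}$$

Each skill is needed by its own type and by at most $K$ others, all ranked later. It is therefore feasible to allocate up to $\lfloor\min_jU_j/(1+K\delta)\rfloor$ jobs of every type at once. This number has mean $(1-o(1))B/(1+K\delta)$, which exceeds $\rho_0B/\rho$ for large $S$. Hence $\boldsymbol\lambda/\rho$ is stabilizable, and $\boldsymbol\lambda\in\rho\,\mathcal C_\Gamma$.

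#### 2) Amplification by a block

At a given epoch, call type $j$ *full* if $D_j=U_j$, and *heavy* if $U_j-D_j<2K\delta B$. A full type is heavy.

Let $f_m(t)$ count the epochs in $[1,t]$ at which type $mK$ is full, with $f_0=0$. Let $y_m(t)$ count those at which some type of block $m$ is left waiting.

**Lemma 11.** *There is $C=C(\rho_0,\epsilon)\ge1$ with the following property. Suppose $G\ge2$, (4) holds, and the system starts empty. For $t\ge1$ and $1\le m\le M$, put*

$$\omega=\nu(t)+\frac1B\sum_{j\le mK}Q_j(t+1).$$

*Then, on every sample path and for every $m'\le m$,*

$$f_m(t)\ge G\big(f_{m-1}(t)-C6^m\omega\big),\tag{6}$$

$$\sum_{l\le m'}y_l(t)\le C\big(G^{m'-m}f_m(t)+m6^m\omega\big).\tag{7}$$

*Proof:* All sets of epochs below are subsets of $[1,t]$. A *run* of a set $Z$ is a maximal interval in it. Let $\partial Z$ be the set of epochs $u\notin Z$ with $u-1\in Z$.

Let $X_m$ be the set of epochs at which type $mK$ is full. Let $E_m$ consist of:

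- the atypical epochs;
- the epochs at which type $mK$ is heavy but not full;
- the first epoch of each run of $X_m$.

Put $X_0=\emptyset$, and let $E_0$ be the set of atypical epochs.

Fix block $m$ and renumber its types and skills as $1,\dots,K$. Give index $0$ to the last type and skill of the preceding block. If $m=1$, regard type $0$ as never heavy. Write $E=E_{m-1}$, and for $0\le k\le K$ define

$$Z_k=X_{m-1}\cup\{u:\text{one of the types }1,\dots,k\text{ is left waiting at }u\}.$$

We use three facts.

**(a)** *At epochs in $Z_k$, types $k+1,\dots,K$ receive nothing.* If type $0$ is full, no hours of skill $0$ remain. If type $j\le k$ is left waiting, then by (1) either an earlier skill has less than $\delta$ hours left, or skill $j$ has less than one hour left. In the second case it has none, because $U_j-D_j$ is an integer. Every later type of the block needs $\delta$ hours of the skill in question.

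**(b)** *At a typical epoch, a type that starts without backlog, or receives nothing, is not heavy.* Indeed, $U_j-D_j\ge U_j-A_j\ge(1-\rho_0-2\epsilon)B\ge2K\delta B$.

**(c)** *At a typical epoch, if none of the types $0,\dots,k-1$ is heavy, then $D_k=\min(Q_k+A_k,U_k)$.* Each of the skills $0,\dots,k-1$ has at least $2K\delta B$ hours left after serving its own type. Its other users, of which there are at most $K$, can take at most $2\delta B$ hours each.

*Step 1: every run of $Z_k$ starts in $E$.* Suppose $u\notin E$ and $u-1\notin Z_k$. Then $u\notin X_{m-1}$, since otherwise $u$ would start a run of $X_{m-1}$. So type $0$ is not heavy at $u$. Types $1,\dots,k$ start without backlog, and by (b) and (c) all their jobs are allocated. Thus $u\notin Z_k$. This proves the claim, and it follows that $|\partial Z_k|\le|E|$.

*Step 2: the exceptional sets grow by a bounded factor.* Let $E'=E\cup\partial Z_{K-1}\cup\partial Z_K$, so that $|E'|\le3|E|$. For $u\notin E'$ there are three cases.

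- If $u\in Z_{K-1}$, type $K$ receives nothing and is not heavy.
- If $u\notin Z_K$, then $u-1\notin Z_K$. Type $K$ starts without backlog and is not heavy.
- If $u\in Z_K\setminus Z_{K-1}$, then $u-1\notin Z_{K-1}$, so types $1,\dots,K-1$ are not heavy by (b). Type $0$ is not full, hence not heavy. Type $K$ is left waiting, so it is full by (c).

Thus, outside $E'$, the set $X_m$ agrees with $Z_K\setminus Z_{K-1}$, and type $K$ is heavy only when it is full.

Now suppose $u\in X_m$ and $u,u-1\notin E'$. Step 1 gives $u-1\in Z_K$, and the third case gives $u-1\notin Z_{K-1}$. So $u-1\in X_m$, and $u$ does not start a run of $X_m$. Therefore $E_m\subseteq E'\cup(E'+1)$, and by induction

$$|E_m|\le6|E_{m-1}|\le6^m\nu(t).$$

*Step 3: conservation of jobs.* Let $z_k=|Z_k|$. For $1\le k\le K$, the sum of $A_k-D_k$ over $[1,t]$ equals $Q_k(t+1)$. The summand equals $A_k$ on $Z_{k-1}$ and vanishes outside $Z_k\cup\partial Z_k$. At the remaining epochs, of which there are at most $z_k-z_{k-1}+|E|$, it is at least $A_k-U_k$.

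At a typical epoch, $A_k\ge(\rho_0-\epsilon)B$ and $A_k-U_k\ge-(1-\rho_0+2\epsilon)B$. At any other epoch, each bound fails by at most $B$ times the weight. Hence

$$\frac{Q_k(t+1)}B\ge(\rho_0-\epsilon)z_{k-1}-(1-\rho_0+2\epsilon)\big(z_k-z_{k-1}+|E|\big)-\nu(t).$$

Put $\xi=6^m\omega/(1-\rho_0)$. By Step 2, $\xi\ge|E|+\omega/(1-\rho_0)$, so

$$z_k-z_{k-1}\ge gz_{k-1}-\xi.$$

Since $z_0=f_{m-1}$, iteration gives $gz_{K-1}-\xi\ge G(f_{m-1}-\xi/g)$. Step 2 also gives

$$f_m\ge z_K-z_{K-1}-3\xi\ge gz_{K-1}-4\xi.$$

Consequently,

$$f_m\ge G\big(f_{m-1}-(3+1/g)\xi\big),\qquad y_m\le z_K\le f_m+3\xi+\frac{f_m+4\xi}{g}.$$

The same argument applies to every block $l\le m$, with the same $\omega$. So there is $C_1=C_1(\rho_0,\epsilon)\ge1$ such that

$$f_{l-1}\le f_l/G+C_16^l\omega,\qquad y_l\le C_1(f_l+6^l\omega).$$

The first inequality gives (6), and by iteration $f_l\le G^{l-m}f_m+2C_16^m\omega$. Substituting this into the second and summing gives (7), with $C=C_1(2C_1+1)$. ∎

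#### 3) Starting a cascade

Let $\mathcal I$ be the event that

$$U_n(n)=\lfloor B\sqrt{n\rho_0}\rfloor,\qquad \sum_{u\le n}A_n(u)=U_n(n)+1\qquad(1\le n\le T),$$

and that every other arrival and availability count in epochs $1,\dots,K-1$ is within $\epsilon B$ of its mean.

By Stirling's formula, a Poisson variable of mean $aB$ takes a given integer value $vB+O(1)$ with probability $\exp\big(-B(v\ln(v/a)-v+a)-o(B)\big)$. For $v=\sqrt{n\rho_0}$, the rates for $a=1$ and $a=v^2$ add up to $(1-v)^2$. The condition on the other counts has probability $1-o(1)$. By independence,

$$\Pr(\mathcal I)=\exp\big(-xSJ(\rho_0)-o(S)\big).\tag{8}$$

On $\mathcal I$, we have $\sum_{u\le n}A_n(u)>U_n(n)$ for every $n<K$; for $n>T$ this follows from (2). By (a) and induction, type $n$ receives nothing before epoch $n$ and is left waiting at epoch $n$. Thus, on $\mathcal I$,

$$y_1(K-1)=K-1,\qquad \nu(K-1)\le3T.\tag{9}$$

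#### 4) Length of a cascade

Let $\tau_m$ be the first epoch at which no type in blocks $1,\dots,m$ is left waiting. These stopping times are nondecreasing in $m$. Put $M'=M-\lceil\sqrt M\rceil$. We claim that $\mathbb E\tau_{M'}\ge2$ for large $S$, and we may assume this mean is finite.

For $m\le M'$, let

$$F_m=\mathbb E[f_m(\tau_m)\mid\mathcal I],\qquad \nu_m=\mathbb E[\nu(\tau_m)\mid\mathcal I].$$

The inputs from epoch $K$ onward are independent of $\mathcal I$. Hence (9) and Wald's identity give $\nu_m\le3T+\eta\,\mathbb E[\tau_m\mid\mathcal I]<\infty$.

At $t=\tau_m$ we have $\omega=\nu(\tau_m)$ and $\tau_m\le1+\sum_{l\le m}y_l(\tau_m)$. So (7) gives

$$\nu_m\le3T+\eta\,(1+CF_m+Cm6^m\nu_m).$$

By (5), for large $S$ and all $m\le M'$,

$$\nu_m\le8T+2C\eta F_m.\tag{10}$$

Apply (6) at $t=\tau_m$, using $f_{m-1}(\tau_m)\ge f_{m-1}(\tau_{m-1})$ and (10). For large $S$ we have $2GC^26^M\eta\le1$, and we obtain

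$$F_m\ge\tfrac G2\big(F_{m-1}-8CT6^m\big)\qquad(2\le m\le M').$$

For $m=1$, (7), (9), and (10) give $K-1\le C(F_1+6\nu_1)\le C(2F_1+48T)$. By (3), $F_1\ge16CT\cdot6^2$. Since $G\ge24$, induction gives $F_m\ge(G/4)F_{m-1}\ge16CT6^{m+1}$ for $2\le m\le M'$. Therefore, by (8) and (3),

$$\mathbb E\tau_{M'}\ge\Pr(\mathcal I)F_{M'}\ge\exp\Big(\tfrac SK\ln\tfrac G4-xSJ(\rho_0)-o(S)\Big)\to\infty.$$

This proves the claim.

#### 5) Linear growth

The epochs at which no type in the first $M'$ blocks is left waiting form a renewal process. Its mean gap is $\mathbb E\tau_{M'}\in[2,\infty]$. By the elementary renewal theorem,

$$\liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{l\le M'}y_l(t)\ge\frac12.$$

Now take expectations in (7) with $m=M$ and $m'=M'$. Since $f_M(t)\le t$ and $\mathbb E\nu(t)=\eta t$,

$$\frac12\le CG^{-\sqrt M}+CM6^M\eta+\frac{CM6^M}{B}\liminf_{t\to\infty}\frac{\mathbb E|Q(t+1)|}{t}.$$

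The first two terms on the right tend to zero as $S\to\infty$. The last term is therefore positive for every large $S$. ∎

### B. Proof of Theorem 6

Put $B=xS$, and let $T$ be the number of integers $n\ge1$ with $n\rho<1$. Convexity gives $e^{\theta r}-1\le r(e^\theta-1)$ for $r\in[0,1]$ and all real $\theta$. With independence and Poisson domination, we have

$$\mathbb Ee^{\sum_jz_jA_j}\le e^{\sum_j\lambda_j(e^{z_j}-1)},\qquad \mathbb Ee^{-\theta Y_s}\le e^{m_s(e^{-\theta}-1)}.\tag{11}$$

#### 1) Probability of a lasting shortage

**Lemma 12.** *Suppose the types $j<i$ start without backlog. The probability that at each of the epochs $1,\dots,T$ one of them is left waiting is at most*

$$p=(S/\sqrt\rho)^Te^{-BJ(\rho)}.$$

*Proof:* On this event, (1) gives skills $s_1,\dots,s_T$ with

$$\sum_{j<i}r_{j,s_n}D_j(n)>Y_{s_n}(n)-1\qquad(1\le n\le T).$$

Multiply by $\theta_n=-\frac12\ln(n\rho)>0$ and sum over $n$. Each job counted arrives at some epoch $u\ge1$ and is allocated at a single epoch $n\ge u$. With $z_{j,u}=\max_{u\le n\le T}\theta_nr_{j,s_n}$, it follows that

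$$\sum_{u\le T}\sum_{j<i}z_{j,u}A_j(u)-\sum_{n\le T}\theta_nY_{s_n}(n)>-\sum_{n\le T}\theta_n.\tag{12}$$

Fix the sequence of skills. We have $e^{z_{j,u}}-1\le\sum_{n=u}^Tr_{j,s_n}(e^{\theta_n}-1)$. By (11), the load bound, and Markov's inequality, (12) has probability at most

$$\rho^{-T/2}\exp\Big(\sum_{n\le T}m_{s_n}\big[n\rho(e^{\theta_n}-1)+e^{-\theta_n}-1\big]\Big).$$

The bracket equals $-(1-\sqrt{n\rho})^2$, and $m_{s_n}\ge B$. A union bound over at most $S^T$ sequences completes the proof. ∎

#### 2) The Lyapunov function

Choose $\beta>1$ with $-\beta\ln(1-\rho)<xJ(\rho)$. Then choose $\epsilon\in(0,1)$ with $\beta(1-\epsilon)>1$. Define the spare supply

$$\sigma_s(j)=m_s-\sum_{l\le j}\lambda_lr_{l,s}\ge(1-\rho)m_s.$$

Set $\pi_{N+1}=0$ and $\pi_N=1$. For $j=N,\dots,1$, set

$$w_j=\beta\pi_j\max_s\frac{r_{j,s}}{\sigma_s(j)},\qquad \pi_{j-1}=\pi_j+\lambda_jw_j.$$

Then $\sum_{j>i}\lambda_jw_j\le\pi_i$. For large $S$, also $w_j\le\pi_j$.

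Bernoulli's inequality gives $\pi_{j-1}/\pi_j\le\max_s\big(\sigma_s(j-1)/\sigma_s(j)\big)^\beta$. Each ratio lies in $[1,1/(1-\rho)]$. The maximum is thus at most the product over $s$, which telescopes in $j$. Hence

$$\pi_{j-1}\le(1-\rho)^{-\beta}\pi_j\quad(j\le N),\qquad \pi_0\le(1-\rho)^{-\beta S}.\tag{13}$$

The *front* of a state $q$ is the first type $i$ with $q_i>0$, or $N+1$ if $q=0$. Define

$$V(q)=\sum_jw_jq_j+\beta\pi_{\mathrm{front}(q)}.$$

We measure drift over steps of variable length, cf. [10]. A *step* from a state with front $i$ ends at the first epoch at which no type $j<i$ is left waiting, or after $T$ epochs if there is no such epoch by then. In the latter case we say that the step *fails*. By Lemma 12, failure has probability at most $p$.

Number the epochs from the start of the step, and let $\Delta V$ be the change in $V$ over the step.

#### 3) Drift from a nonempty state

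Let the front be $i\le N$. Call the step *quiet* if, at its first epoch,

$$Y_s-1-\sum_{j\le i}r_{j,s}A_j\ge(1-\epsilon)\sigma_s(i)\quad\text{for all }s.\tag{14}$$

For $\theta\in[0,1]$, (11) gives

$$\mathbb E\exp\Big(\theta\sum_{j\le i}r_{j,s}A_j-\theta Y_s\Big)\le\exp\big(-\theta\sigma_s(i)+2\theta^2m_s\big).$$

Taking $\theta=\epsilon(1-\rho)/4$ shows that (14) is violated with probability at most

$$\eta=3S\exp\big(-\epsilon^2(1-\rho)^2B/8\big).$$

A quiet step lasts one epoch, with $D_j=A_j$ for $j<i$ and $D_i\ge A_i$. Let $k\ge i$ be the new front. We claim that

$$w_i(D_i-A_i)+\sum_{j>i}w_jD_j\ge\beta(1-\epsilon)\pi_k.\tag{15}$$

This is immediate if $k=N+1$. Otherwise (1) and (14) give a skill $s$ with

$$r_{i,s}(D_i-A_i)+\sum_{i<j\le k}r_{j,s}D_j\ge(1-\epsilon)\sigma_s(i).$$

For $i\le j\le k$, we have $w_j\ge\beta\pi_kr_{j,s}/\sigma_s(i)$, which proves (15). Since $\pi_k\le\pi_i$, a quiet step satisfies

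$$\Delta V\le\sum_{j>i}w_jA_j-\beta(1-\epsilon)\pi_k-\beta(\pi_i-\pi_k)\le\sum_{j>i}w_jA_j-\beta(1-\epsilon)\pi_i.$$

For the other steps, put

$$X_i=\frac1{\pi_{i-1}}\sum_{n\le T}\sum_{j\ge i}w_jA_j(n).$$

If the step does not fail, the new front is at least $i$, so $\Delta V\le\pi_{i-1}X_i$. If it fails, $\Delta V\le\pi_0(X_1+\beta)$.

The coefficients in $X_i$ are at most one and $\mathbb EX_i\le T$, so $\mathbb Ee^{X_i}\le e^{2T}$ by (11). For $a\in(0,1)$, we have $X_i\le\ln(1/a)+ae^{X_i}$. Hence every event $H$ of probability at most $a$ satisfies

$$\mathbb E[(X_i+\beta)\mathbf 1_H]\le\psi(a):=a\big(\ln(1/a)+\beta+e^{2T}\big).$$

Combining the three cases and using (13),

$$\mathbb E\Delta V\le\pi_i\Big[1-\beta(1-\epsilon)(1-\eta)+(1-\rho)^{-\beta}\psi(\eta)\Big]+\pi_0\psi(p).$$

Both $\psi(\eta)$ and $\pi_0\psi(p)$ are $e^{-\Omega(S)}$, the latter by (13) and the choice of $\beta$. All implied constants depend only on $\rho$ and $x$. Since $\pi_i\ge1$, for large $S$ every nonempty state satisfies

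$$\mathbb E\Delta V\le-\zeta,\qquad \zeta=\tfrac12\big(\beta(1-\epsilon)-1\big)>0.\tag{16}$$

#### 4) Steady state and stability

By (16) and optional stopping, the mean number of steps from $q$ to the empty state is at most $V(q)/\zeta$.

A step from the empty state lasts more than one epoch with probability at most $\eta$, by (14) with $i=N$. It ends at the empty state unless it fails, so the mean of $V$ at its end is at most $\pi_0\psi(p)$. The mean return time to the empty state is therefore at most

$$1+T\eta+T\pi_0\psi(p)/\zeta=1+e^{-\Omega(S)}.$$

Thus the chain has a unique stationary law, and this law gives the empty state probability $1-e^{-\Omega(S)}$.

It remains to bound $\mathbb E|Q(t)|$, for which we exponentiate the drift as in [11]. Constants may now depend on the system. We have $D_j\le Y_s/r_{j,s}$ for any skill $s$ that type $j$ needs. So $|\Delta V|$ is bounded by a random variable that has all exponential moments and does not depend on the state.

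By (16) and Taylor expansion, some $\theta>0$ satisfies $\mathbb Ee^{\theta\Delta V}\le e^{-\theta\zeta/2}$ at every nonempty state. The probability of not reaching $0$ from $q$ within $n$ steps is then at most $e^{\theta V(q)-n\theta\zeta/2}$. The return time from $0$ to $0$ also has a geometric tail, since $e^{\theta V}$ has finite mean after the first step.

Every waiting job arrived after the last visit to $0$, or was present initially if there has been no such visit. Decompose according to the number $u$ of epochs since that visit, or since the start. By the Cauchy–Schwarz inequality, each term contributes $O((1+u)e^{-c'u})$ to $\mathbb E|Q(t)|$, for some $c'>0$. The sum is bounded uniformly in $t$. ∎

### C. Proof of Theorem 9

#### 1) Construction

Choose positive integers $a<b$ with $1/d<a/b<\rho$. Choose $\delta>0$ with $\delta db\le1$ and $(a/b)(1+d\delta)<\rho$. Put $g=a/(b-a)$, so that $(d-1)g>1$. Define

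$$v_k=0\ \ (k<0),\qquad v_0=1,\qquad v_k=g\sum_{i=1}^{d-1}v_{k-i}\ \ (k\ge1).$$

The equation $g\sum_{i=1}^{d-1}\gamma^{-i}=1$ has a root $\gamma>1$. Since $v_0,\dots,v_{d-2}$ are positive, induction gives $v_k=\Theta(\gamma^k)$. So there is $C$ with $\sum_{i\le k}v_i\le Cv_k$ for all $k\ge0$. Let $L=\lceil C\rceil+1$.

Number the skills and job types $0,\dots,S-1$, and rank the types by index. Type $k$ needs one hour of skill $k$, and $\delta$ hours of each skill $s\ge0$ with $k-d<s<k$.

Let $n$ be a large integer. At every epoch, each skill has exactly $bn$ agents offering one hour, and each type $k\ge1$ has exactly $an$ arrivals. Type $0$ has a *surge* of $Lbn$ arrivals with probability

$$p=\Pr\big(\mathrm{Poisson}(an)=Lbn\big)=e^{-\Theta(n)},$$

and has $an$ arrivals otherwise.

Nonnegative constants are Poisson-dominated. For $A_0$, let $P$ be Poisson with the same mean. This mean is at least $an$, so $\Pr(P\ge Lbn)\ge p$. It follows that $\mathbb E(A_0-z)^+\le\mathbb E(P-z)^+$ for $z>an$. For $z\le an$ the same inequality holds because the means are equal. Thus $A_0$ is below $P$ in convex order, and is Poisson-dominated.

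All arrival rates are $(1+o(1))an$. It is feasible to allocate $\lfloor bn/(1+d\delta)\rfloor$ jobs of every type at once. Hence $\boldsymbol\lambda\in\rho\,\mathcal C_\Gamma$ for large $n$.

#### 2) Dynamics

Start empty and count jobs in batches of $n$. Call type $k$ *full* if it allocates $b$ batches. Call an epoch *free* for type $k$ if none of the types $k-d+1,\dots,k-1$ is full. We claim that

$$D_k=\min(Q_k+A_k,b)\ \text{ at free epochs},\qquad D_k=0\ \text{ otherwise}.$$

Indeed, by induction all allocations are whole batches. A type that is not full therefore leaves at least $n$ hours of its skill. The other users of that skill can take at most $\delta(d-1)bn\le n$ hours in total.

Fix $t$. Let $X_k$ be the set of epochs in $[1,t]$ at which type $k$ is full, with $X_k=\emptyset$ for $k<0$. Any $d$ consecutive sets $X_k$ are disjoint. Write $f_k=|X_k|$, and let $R$ be the number of surges in $[1,t]$. Every maximal interval of $X_0$ starts with a surge, so there are at most $R$ such intervals.

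#### 3) Counting interruptions

We claim that for every $k\ge1$, the epochs that are not free for type $k$ form at most $R$ maximal intervals.

At stage $k$, give epoch $u$ the label $i$ if $u\in X_i$ and $k-d<i<k$. Give the label $k$ to all free epochs, and to an extra epoch $0$ that we regard as free. A *descent* is an epoch whose label is smaller than that of the preceding epoch. Each maximal interval of non-free epochs starts with a descent, and at stage $1$ there are at most $R$ descents. It suffices to show that their number never increases.

We pass from stage $k$ to stage $k+1$ in two moves.

First, give the label $k+1$ to the free epochs outside $X_k$. If type $k$ is not full at a free epoch, it empties, and it stays empty for the rest of that free interval. So $X_k$ meets each maximal free interval in an initial segment. This move therefore creates no descent.

Second, replace the smallest label $k-d+1$ by the largest label $k+1$. Each maximal interval affected loses the descent at its start. It creates at most one descent, just after its end. This proves the claim.

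#### 4) Linear growth

For $k\ge1$, a non-free epoch adds $a$ batches to $Q_k$, and a full epoch removes $b-a$. Any other epoch removes fewer than $b-a$. Such a removal is nonzero at most once after each interruption, hence at most $R$ times. Therefore

$$Q_k(t+1)\ge a\sum_{i=1}^{d-1}f_{k-i}-(b-a)(f_k+R).$$

For type $0$, an allocation of more than $a$ batches occurs only in $X_0$ or just after one of its maximal intervals. So

$$Q_0(t+1)\ge(Lb-a)R-(b-a)(f_0+R).$$

With $\xi=R+|Q(t+1)|$, these inequalities give

$$f_0\ge LR-\xi,\qquad f_k\ge g\sum_{i=1}^{d-1}f_{k-i}-\xi\quad(k\ge1).$$

By induction,

$$f_k\ge LRv_k-\xi\sum_{i\le k}v_i\ge v_k\big(R-C|Q(t+1)|\big).$$

Since $f_{S-1}\le t$ and $\mathbb ER=pt$, we obtain

$$C\,\mathbb E|Q(t+1)|\ge\big(p-1/v_{S-1}\big)\,t.$$

Take $n=\lceil cS\rceil$ with $c>0$ small enough. Then $pv_{S-1}=e^{-\Theta(n)}\Theta(\gamma^S)>1$ for large $S$, and the thickness is $bn\ge cS$. ∎

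### D. Proof of Proposition 10

We show by induction on $k$ that $\sup_t\mathbb Ee^{\theta Q_k(t)}<\infty$ for some $\theta>0$. Let $\mathcal S$ be the set of skills that type $k$ needs, and put

$$v_j=\sum_{s\in\mathcal S}\frac{r_{j,s}}{m_s},\qquad H(n)=\min_{s\in\mathcal S}\frac{Y_s(n)-1}{m_s},\qquad Z(n)=\sum_{j\le k}v_jA_j(n)-H(n).$$

Expanding Definition 1 at $\theta=0$ shows that the variance of a Poisson-dominated variable is at most its mean. Hence $\operatorname{Var}Y_s\le m_s$, and

$$\mathbb E\max_{s\in\mathcal S}\Big|\frac{Y_s}{m_s}-1\Big|\le\Big(\sum_{s\in\mathcal S}\frac1{m_s}\Big)^{1/2}\le\sqrt{d/B}.$$

Thus $\mathbb EH\ge1-1/B-\sqrt{d/B}$. Since $\sum_jv_j\lambda_j\le d\rho$, we have $\mathbb EZ<0$. So $\varphi=\mathbb Ee^{\theta Z}<1$ for small $\theta>0$.

Whenever type $k$ is left waiting at epoch $n$, (1) gives $\sum_{j\le k}v_jD_j(n)\ge H(n)$. Let $u\le t$ be the last time with $Q_k(u)=0$, or $u=1$ if there is none. Then

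$$v_kQ_k(t)\le v_kQ_k(1)+\sum_{j<k}v_jQ_j(u)+\sum_{n=u}^{t-1}Z(n).$$

Exponentiate, and bound the right side by its sum over all deterministic $u\le t$. For each such $u$, the variables $Z(n)$ with $n\ge u$ are independent of $Q(u)$. Therefore

$$\mathbb Ee^{\theta v_kQ_k(t)}\le\frac{e^{\theta v_kQ_k(1)}}{1-\varphi}\,\sup_u\mathbb E\exp\Big(\theta\sum_{j<k}v_jQ_j(u)\Big).$$

For small $\theta$, the supremum is finite by the induction hypothesis and Hölder's inequality. Since $v_k>0$, this completes the induction and proves stability. ∎
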